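# An exact coupling and a Donsker theorem for residuals of convex estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider real i.i.d. errors shifted by amounts that depend on the whole sample. The shifts obey a monotonicity assumption which holds for convex penalized M-estimators. We prove that the shifted sample can be read off, exactly, from $n$ independent random monotone curves. For a continuous error density and a consistent fit, this gives a Glivenko–Cantelli theorem over every bounded Glivenko–Cantelli class. If the density is positive and absolutely continuous, satisfies a tail condition, and all but $o(\sqrt n)$ of the shifts are small enough, we expand the empirical process uniformly over every bounded Donsker class. After centering at the shifted laws, the only extra term is an explicit sum of leverages. No entropy condition is put on the estimator or on the shifted class. A Donsker theorem follows when the weighted degrees of freedom are $o(\sqrt n)$, and this condition is necessary for linear smoothers. We give applications to least squares, the Lasso, shape constraints and peaks over threshold.

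## 1 Introduction and results

Let $X_1,\dots,X_n$ be i.i.d. real random variables. Suppose that one only observes
$$Y_i:=X_i-\Delta_i,\qquad i=1,\dots,n,$$
where the vector $\Delta$ depends on the whole sample. Regression residuals have this form, and so do excesses over a data-driven threshold. We study the empirical measure of the $Y_i$ indexed by a class of functions $\mathcal F$.

The usual method embeds all possible shifts of all $f\in\mathcal F$ in an overclass and bounds its entropy, see [21]. This is costly even when $\mathcal F$ is the class of half-lines.

- For a linear model with $r$ parameters and an arbitrary design, Chen and Lockhart [5] need $r^3\log^2r=o(n)$.
- In nonparametric regression, the estimator must lie in a sufficiently small smoothness class [1, 16].
- For monotone regression, the overclass consists of lower layers, which are not Donsker [7]. Mainik [11] meets the same obstruction for empirical margins.

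For a general $\mathcal F$ the method fails altogether, since the translates of a single indicator need not be Glivenko–Cantelli.

Several works use the structure of the estimator instead. Portnoy [17] and Mammen [12] expand the residual distribution function for M-estimators in linear models, under regularity conditions on the design and the loss. They find a bias when $r$ reaches $\sqrt n$. The adaptive Lasso is treated in [4] through an oracle property. For individual statistics one can also use algorithmic stability [6] or, with Gaussian errors, second order Stein formulas [2].

Bobbia, Dombry and Varron [3] argued that conditions should bear on $\mathcal F$ alone. They achieved this for thresholds based on order statistics and for nearest neighbors, because the retained observations are then conditionally i.i.d. That property is lost for a least squares fit, which reacts to the value of every observation. We show that an exact independence structure survives nevertheless, for convex estimators of any complexity. We then use it to prove limit theorems with no condition on the overclass.

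### 1.1 The probabilistic model

For each $n$, let $X=(X_1,\dots,X_n)$ be i.i.d. with law $P$, distribution function $F$ and density $p$. Let $\mathbf U_n$ be a random element independent of $X$. It may contain a design, a regression function and tuning parameters. The shift is a measurable function $\Delta=\Delta(X,\mathbf U_n)\in\mathbb R^n$, and we drop $\mathbf U_n$ from the notation. We assume throughout that the following holds for almost every value of $\mathbf U_n$.

**Monotone feedback (MF) assumption.** For all $x\ne x'$ in $\mathbb R^n$, there is an index $i$ such that
$$x_i\neq x'_i\qquad\text{and}\qquad 0\le\frac{\Delta_i(x)-\Delta_i(x')}{x_i-x'_i}\le1 .$$

In words, when the data change, there is a modified observation whose fitted value and residual do not move in opposite directions. This is a form of the $P_0$ property of Moré and Rheinboldt [15]. It does not require $\Delta$ to be continuous.

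**Example 1:** One observes $\mu+X$, and $\Delta=\hat\mu-\mu$, where $\hat\mu$ minimizes a sum of convex losses plus a convex penalty (Proposition 2.1). This covers least squares, Huber and quantile regression, combined with ridge, spline, kernel, Lasso or total variation penalties, or with convex constraints.

**Example 2:** All the $\Delta_i$ are equal to one order statistic of $X$, as for the thresholds of [3]. Indeed, if that order statistic moves, some observation moves at least as far in the same direction.

**Example 3:** Each $\Delta_i$ is an arbitrary measurable function of $X_1,\dots,X_{i-1}$. Take the first index at which $x$ and $x'$ differ.

Under (MF), the map $x_i\mapsto\Delta_i(x)$ is nondecreasing and 1-Lipschitz. We can therefore define, almost surely, the leverages, the degrees of freedom and the number of large shifts:
$$H_i:=\frac{\partial\Delta_i}{\partial x_i}(X)\in[0,1],\qquad \mathrm{df}_n:=\sum_{i=1}^nH_i,\qquad N_n(b):=\#\{i:|\Delta_i|\ge b\}.$$

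### 1.2 A coupling theorem

In this subsection $\mathbf U_n$ is fixed. We write $X_{-i}$ for $(X_j)_{j\ne i}$.

**Theorem 1 (a coupling theorem)** *Let $\Delta$ be a Borel map satisfying (MF), and let $P$ be any law on $\mathbb R$. Let $M_1,\dots,M_n$ be independent random elements of a Polish space. Let $\gamma_i(\delta)=\gamma_i(M_i,\delta)$ be real, jointly measurable and nonincreasing in $\delta$, with*
$$\gamma_i(\delta)+\delta\sim P\qquad\text{for every }\delta\in\mathbb R.\tag{1}$$
*Then $(M_1,\dots,M_n)$ can be coupled with $X\sim P^{\otimes n}$ in such a way that, for each $i$:*

*(i) $M_i$ is independent of $X_{-i}$;*

*(ii) almost surely, $\gamma_i(\Delta_i(X)+)\le X_i-\Delta_i(X)\le\gamma_i(\Delta_i(X)-)$.*

For the straight lines $\gamma_i(\delta)=X_i-\delta$ there is nothing to prove. The theorem says that any independent monotone curves with the same one-dimensional laws can replace them. On a flat piece of its curve, a residual does not depend on the fit. This has the following consequence.

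**Corollary 1 (a hidden i.i.d. sample)** *Let $p$ be continuous, let $b>0$ and set $g_b:=\inf_{|s|\le b}p(\cdot+s)$. Under (MF), one can couple $X$ with i.i.d. pairs $(X_i^*,I_i)$, where $X_i^*\sim P$ and $I_i$ is Bernoulli with mean $\int g_b$, so that almost surely*
$$Y_i=X_i^*\quad\text{whenever } I_i=1\text{ and }|\Delta_i|<b .$$

Since $\int g_b\to1$ as $b\to0$, almost all the residuals of a consistent fit are exactly equal to the terms of an i.i.d. sample. In Example 3 this can be obtained by sequential rejection sampling, in the spirit of [9]. In Example 1 there is no order in which to sample.

### 1.3 Indexing by a class of functions

Let $Z_1,\dots,Z_n$ be i.i.d. covariates with law $\Pi$, which are functions of $\mathbf U_n$. They can be taken constant, for instance with a fixed design. Let $\mathcal F$ be a pointwise measurable class [20, Example 2.3.4] of functions $f(z,y)$ with $|f|\le1$. We write $\|\cdot\|_{\mathcal F}$ for the supremum norm over $\mathcal F$, and we set
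$$\hat{\mathbb G}_n(f):=\frac1{\sqrt n}\sum_{i=1}^n\Big[f(Z_i,Y_i)-\int f(Z_i,y)\,p(y+\Delta_i)\,dy\Big].$$
As in [3], the centering is random. It would be the conditional mean if $\Delta$ were computed from an independent sample. We write $\mathbb G_n$ for the same process with $\Delta=0$. With independent random signs $\varepsilon_i$, let
$$R_m(\mathcal F):=\mathbb E\Big\|\sum_{i=1}^m\varepsilon_if(Z_i,X_i)\Big\|_{\mathcal F}.$$

We shall use the following condition on the errors.

**(P)** The density $p$ is positive and locally absolutely continuous. For some $\epsilon>0$, one has $xp'(x)\le-(2+\epsilon)p(x)$ for almost all $x$ outside a compact set.

This holds for the Gaussian, Laplace and logistic laws, and for Student laws with more than one degree of freedom. It implies that $p'$ is integrable and that $\mathbb E|X_1|^{1+\epsilon/2}<\infty$. Define
$$v_b(y):=\int_{-b}^b|p'(y+s)|\,ds,\qquad\pi(b):=\int v_b\,\mathbf 1_{\{v_b>p/2\}},\qquad\omega:=1+\frac{F(1-F)}p .$$
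The weight $\omega$ is $P$-integrable. It is bounded when $|p'/p|$ stays away from zero at infinity, in particular when $p$ is log-concave. Finally, define the leverage term
$$\mathbb B_{n,b}(f):=\frac1{\sqrt n}\sum_{i:|\Delta_i|<b}H_i\,B_f(Z_i,X_i,\Delta_i),$$
where
$$B_f(z,x,\delta):=f(z,x-\delta)-\frac1{p(x)}\int f(z,t-\delta)\,p'(t)\big[\mathbf 1_{\{t\le x\}}-F(x)\big]dt .\tag{2}$$

### 1.4 A Glivenko–Cantelli and a Donsker theorem

**Theorem 2 (a Glivenko–Cantelli theorem)** *Assume (MF), that $p$ is continuous, and that $N_n(b)=o_{\mathbb P}(n)$ for every $b>0$. If $\mathcal F$ is $\Pi\otimes P$-Glivenko–Cantelli, then*
$$\Big\|\frac1n\sum_{i=1}^n\delta_{(Z_i,Y_i)}-\Pi\otimes P\Big\|_{\mathcal F}\to0\quad\text{in probability.}$$

**Theorem 3 (a maximal inequality)** *Assume (MF) and (P). There is a constant $K$, depending only on $p$, such that for all $n\geq1$ and $b>0$*
$$\mathbb E\big\|\hat{\mathbb G}_n-\mathbb B_{n,b}\big\|_{\mathcal F}\le K\max_{m\le n}\frac{R_m(\mathcal F)}{\sqrt m}+7\sqrt n\,\pi(b)+\frac{4\,\mathbb EN_n(b)}{\sqrt n},\tag{3}$$
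$$\|\mathbb B_{n,b}\|_{\mathcal F}\le\frac{KD_n}{\sqrt n},\qquad\text{where }D_n:=\sum_{i=1}^nH_i\,\omega(X_i).\tag{4}$$

**Theorem 4 (a Donsker theorem)** *Assume (MF) and (P). Assume that there is a sequence $b_n\to0$ such that*
$$\sqrt n\,\pi(b_n)\to0\qquad\text{and}\qquad N_n(b_n)=o_{\mathbb P}(\sqrt n).\tag{5}$$
*If $\mathcal F$ is $\Pi\otimes P$-Donsker, then*
$$\big\|\hat{\mathbb G}_n-\mathbb G_n-\mathbb B_{n,b_n}\big\|_{\mathcal F}\to0\quad\text{in probability.}\tag{6}$$
*If moreover $D_n=o_{\mathbb P}(\sqrt n)$, then $\|\hat{\mathbb G}_n-\mathbb G_n\|_{\mathcal F}\to0$ in probability. In that case $\hat{\mathbb G}_n$ converges weakly in $\ell^\infty(\mathcal F)$ to the tight centered Gaussian process with covariance $\mathbb E\,\mathrm{cov}(f(Z_1,X_1),g(Z_1,X_1)\mid Z_1)$.*

**Remark 1:** Condition (5) is a weak form of consistency. If $p'/p$ is bounded, then $\pi(b)=0$ for small $b$. Hence (5) holds as soon as $N_n(b)=o_{\mathbb P}(\sqrt n)$ for every fixed $b>0$.

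For standard Gaussian errors, $v_b(y)\le2b(|y|+b)e^{b|y|}p(y)$. This is at most $p(y)/2$ when $b\le1/4$ and $|y|\le1/(8b)$. Therefore $\pi(b)=O(e^{-1/(128b^2)})$, and one can take $b_n=1/(10\sqrt{\log n})$.

**Remark 2:** Expansion (6) needs no condition on the degrees of freedom. For example, it holds for least squares in a correctly specified Gaussian linear model whose largest leverage is $o(1/\log^2n)$.

**Remark 3:** We do not treat vector-valued errors or unbounded classes. Fits whose tuning parameters are selected from the same responses need not satisfy (MF).

## 2 Some statistical applications

In this section the functions of $\mathcal F$ depend on $y$ only, and $|\Delta|$ is the Euclidean norm of $\Delta$. The proofs are given in Section 4.

### 2.1 The MF assumption and convex estimators

Let $\rho_1,\dots,\rho_n$ be real convex functions tending to $+\infty$ at $\pm\infty$. Let $J:\mathbb R^n\to[0,\infty]$ be closed, convex and proper. For $w\in\mathbb R^n$, let $\hat\mu(w)$ be the minimizer of
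$$m\mapsto\sum_{i=1}^n\rho_i(w_i-m_i)+J(m).$$
If there are several minimizers, we take the one closest to $w$.

**Proposition 2.1** *For any $\mu\in\mathbb R^n$, the map $\Delta(x):=\hat\mu(\mu+x)-\mu$ is Borel and satisfies (MF). The same holds if $\hat\mu(w)=Sw$ for a symmetric matrix $S$ with spectrum in $[0,1]$.*

### 2.2 The empirical measure of the residuals

**Proposition 2.2** *Assume (MF) and (P), that $p'$ has bounded variation, that $\sum_iY_i=0$, and that $D_n=o_{\mathbb P}(\sqrt n)$. Assume one of the following:*

*(a) $p'/p$ is bounded and $|\Delta|^2=o_{\mathbb P}(\sqrt n)$;*

*(b) $p$ is Gaussian and $|\Delta|^2=o_{\mathbb P}(\sqrt n/\log n)$.*

*If $\mathcal F$ is $P$-Donsker then, uniformly in $f\in\mathcal F$,*
$$\frac1{\sqrt n}\sum_{i=1}^n\big(f(Y_i)-Pf\big)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(X_i)-Pf+X_i\int fp'\Big)+o_{\mathbb P}(1).\tag{7}$$

The residuals sum to zero for the squared loss with an unpenalized intercept. The right side of (7) is the expansion obtained when only a mean is estimated. Here are three cases, all with an intercept and with centered errors of finite variance $\sigma^2$.

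1. **Least squares.** In a correctly specified linear model of rank $r$, both $\mathbb E|\Delta|^2$ and $\mathbb ED_n$ are proportional to $r$. So (7) holds for every design if $r=o(\sqrt n)$ in case (a), and if $r=o(\sqrt n/\log n)$ in case (b). For these error laws, the exponent $1/3$ of [5] becomes $1/2$, and half-lines are replaced by any bounded Donsker class.

2. **The Lasso.** One has $\mathrm{df}_n\le1+\hat s$, where $\hat s$ is the number of selected variables [19]. For Gaussian errors, (7) thus holds whenever $\hat s=o_{\mathbb P}(\sqrt n)$ and $|\Delta|^2=o_{\mathbb P}(\sqrt n/\log n)$. Neither support recovery nor any further condition on the design is needed.

3. **Shape constraints.** Let the errors be Gaussian. Let $\hat\mu$ be the projection on a closed convex set that contains $\mu$ and is stable under adding constants. Then $|\Delta|^2\le\langle X,\Delta\rangle$, and $\mathbb E\langle X,\Delta\rangle=\sigma^2\,\mathbb E\,\mathrm{df}_n$ by Stein's formula [18]. So (7) follows from the single condition $\mathbb E\,\mathrm{df}_n=o(\sqrt n/\log n)$. For isotonic regression of a bounded sequence, $\mathbb E\,\mathrm{df}_n=O(n^{1/3})$ by [13].

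### 2.3 The threshold $\sqrt n$ is exact for linear smoothers

**Proposition 2.3** *Assume (MF), (P) and (5) with $b_n\to0$, and assume that the leverages are nonrandom. For $f_c:=\mathbf 1_{(-\infty,c]}$,*
$$\sqrt n\,(\hat{\mathbb G}_n-\mathbb G_n)(f_c)=\mathrm{df}_n\,(c-\mathbb EX_1)\,p(c)+o_{\mathbb P}(\sqrt n+\mathrm{df}_n).$$
*Consequently, $\|\hat{\mathbb G}_n-\mathbb G_n\|_{\mathcal F}\to0$ in probability for every Donsker class $\mathcal F$ as in Section 1.3 if and only if $\mathrm{df}_n=o(\sqrt n)$.*

For least squares, this term is part of the bias found in [17, 12].

### 2.4 Peaks over threshold for residuals

Tail inference tolerates more degrees of freedom. Let $u_n\to\infty$ be such that $k_n:=n(1-F(u_n))\to\infty$. Let the functions of $\mathcal F$ vanish on $(-\infty,1]$, and write $f_n:=f(\cdot/u_n)$.

**Proposition 2.4** *Assume (MF) and (P), and that $xp'(x)/p(x)\to-\alpha-1$ as $x\to+\infty$, for some $\alpha>1$. Assume that $\mathcal F$ has a finite uniform entropy integral for the envelope $1$. Assume that $H_i\le h_i$ for some $\mathbf U_n$-measurable $h_i$, and that*
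$$\max_i|\Delta_i|=o_{\mathbb P}(u_n),\qquad\sum_{i=1}^nh_i=o_{\mathbb P}\big(n/\sqrt{k_n}\big).$$
*Then*
$$\sqrt{n/k_n}\ \sup_{f\in\mathcal F}\big|(\hat{\mathbb G}_n-\mathbb G_n)(f_n)\big|\to0\quad\text{in probability.}$$
*Moreover $f\mapsto\sqrt{n/k_n}\,\hat{\mathbb G}_n(f_n)$ converges weakly in $\ell^\infty(\mathcal F)$ to the centered Gaussian process with covariance $\int_1^\infty f(t)g(t)\,\alpha t^{-\alpha-1}dt$.*

**Remark:** Suppose also that $p$ is twice continuously differentiable with $p''(x)=O(p(x)/x^2)$ at $+\infty$. By Taylor's formula, replacing $p(y+\Delta_i)$ by $p(y)$ in the centering then costs
$$O_{\mathbb P}\Big(\sqrt{k_n}\Big[\frac{|\sum_i\Delta_i|}{nu_n}+\frac{|\Delta|^2}{nu_n^2}\Big]\Big).$$
Only the mean and the mean square of the shifts appear here. The usual approach requires a uniform relative error $o_{\mathbb P}(k_n^{-1/2})$ on the residuals, see e.g. [8].

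## 3 Proofs related to Section 1

We use freely Jensen's inequality, symmetrization and the contraction principle for Rademacher sums [20]. Each of $\hat{\mathbb G}_n$, $\mathbb G_n$ and $\mathbb B_{n,b}$ is an integral against a finite signed measure. By pointwise measurability, we may therefore take $\mathcal F$ countable.

All couplings are built for a fixed value of $\mathbf U_n$. Only the resulting inequalities between expectations are integrated over $\mathbf U_n$. The letter $K$ denotes constants that depend only on $p$.

### 3.1 Proof of Theorem 1

We start with a one-dimensional statement.

**Lemma 3.1** *Let $\xi$ be a random 1-Lipschitz function on $\mathbb R$ with $\xi(t)\sim P$ for every $t$. Let $\tau$ be a nonrandom 1-Lipschitz function. Then the equation $x=\xi(\tau(x))$ has almost surely a unique solution $x^*$. It has law $P$, and $x^*\le x$ if and only if $\xi(\tau(x))\le x$. The solution associated with $\lambda\tau$ tends almost surely to $x^*$ as $\lambda\uparrow1$.*

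**Proof:** The function $\varphi(x):=x-\xi(\tau(x))$ is continuous and nondecreasing. Set $x^-:=\inf\{\varphi\ge0\}$ and $x^+:=\sup\{\varphi\le0\}$, so that $x^-\le x^+$. For every real $x$,
$$\mathbb P(x^-\le x)=\mathbb P(\varphi(x)\ge0)=F(x),\qquad\mathbb P(x^+<x)=\mathbb P(\varphi(x)>0)=F(x-).$$
Both variables therefore have law $P$, so they are almost surely finite and equal. Then $\varphi$ changes sign strictly at their common value. The last claim follows because $x-\xi(\lambda\tau(x))\to\varphi(x)$ for each $x$. $\square$

**Step 1: change of coordinates.** We use Minty's parametrization [14]. For a nonincreasing function $\gamma$ on $\mathbb R$, consider its completed graph
$$\{(y,\delta):\gamma(\delta+)\le y\le\gamma(\delta-)\}.$$
On this set, $t=\delta-y$ takes each real value exactly once. The increments of $y$ and $\delta$ have opposite signs, so $y+\delta$ is a 1-Lipschitz function $\xi(t)$. For all $(y,\delta)\in\mathbb R^2$,
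$$\xi(\delta-y)\le y+\delta\iff\gamma(\delta+)\le y.\tag{8}$$

Let $\xi_i$ correspond to $\gamma_i$. For fixed $\delta$, the variables $\gamma_i(\delta+)\le\gamma_i(\delta)$ have the same law by (1), so they are almost surely equal. By (8), $\xi_i$ is jointly measurable and $\xi_i(t)\sim P$ for every $t$.

Put $T(x):=2\Delta(x)-x$. Property (ii) reads $X_i=\xi_i(T_i(X))$. Assumption (MF) says that for $x\neq x'$ there is an index $i$ with
$$x_i\ne x_i'\qquad\text{and}\qquad|T_i(x)-T_i(x')|\le|x_i-x_i'|.\tag{9}$$

**Step 2: replacing one coordinate at a time.** This step follows Lindeberg's scheme, except that each replacement is exact. Fix $\lambda\in(0,1)$, and let $X^0\sim P^{\otimes n}$ be independent of the $M_i$. For $S\subset\{1,\dots,n\}$, consider the system
$$x_i=\xi_i(\lambda T_i(x))\ \ (i\in S),\qquad x_i=X_i^0\ \ (i\notin S).\tag{$E_S$}$$

If $x$ and $x'$ both satisfy the $i$-th equation, then $|x_i-x_i'|\le\lambda|T_i(x)-T_i(x')|$, so $i$ cannot be the index in (9). Hence $(E_S)$ has at most one solution $X^S$. By the Lusin–Souslin theorem on injective Borel maps [10, Theorem 15.1], the event that it exists is Borel, and $X^S$ is a Borel function of $(M,X^0)$ on that event.

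Suppose that $X^S$ exists almost surely, and let $j\notin S$. We claim that $X^{S\cup\{j\}}$ exists almost surely, and that
$$X^{S\cup\{j\}}\text{ and }X^S\text{ have the same law given }(M_i,X_i^0)_{i\ne j}.\tag{10}$$

Fix the conditioning variables. Let $\Sigma$ be the set of $x$ solving the $n-1$ equations with $i\ne j$, which are common to both systems. For distinct $x,x'\in\Sigma$, the index in (9) must be $j$. Thus $x\mapsto x_j$ is a bijection from $\Sigma$ onto a Borel set $D\subset\mathbb R$. Let $\chi$ be its inverse. By (9) again, $T_j\circ\chi$ is 1-Lipschitz on $D$, and we extend it to a 1-Lipschitz function $\tau$ on $\mathbb R$.

Since $X^S$ exists almost surely, $P(D)=1$ for almost all values of the conditioning variables, and $X^S=\chi(X_j^0)$. By Lemma 3.1, the solution $x^*$ of $x=\xi_j(\lambda\tau(x))$ has law $P$, so it lies in $D$ almost surely. Then $\chi(x^*)$ solves $(E_{S\cup\{j\}})$ and has the law of $\chi(X_j^0)$. This proves the claim.

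Start from $X^\emptyset=X^0$ and add the indices one by one. This shows that $X^{(\lambda)}:=X^{\{1,\dots,n\}}$ exists almost surely and has law $P^{\otimes n}$. If a given index $i$ is added first, then by (10) every later step preserves the conditional law given $M_i$. Therefore
$$(X^{(\lambda)},M_i)\overset d=(X^{\{i\}},M_i)\qquad\text{for each }i.\tag{11}$$

**Step 3: letting $\lambda\uparrow1$.** The laws of $(X^{(\lambda)},M)$ have fixed marginals, so they are tight. Let $(X,M)$ follow a weak limit along some sequence $\lambda\uparrow1$. It has the required marginals.

Fix $i$. The vector $X^{\{i\}}$ coincides with $X^0$ outside coordinate $i$, and its $i$-th coordinate solves $x=\xi_i(\lambda T_i(x,X^0_{-i}))$. The map $T_i(\cdot,X_{-i}^0)$ is 1-Lipschitz by (9). By Lemma 3.1, $X^{\{i\}}$ converges almost surely to a vector $\tilde X$ with
$$\tilde X_{-i}=X^0_{-i},\qquad \tilde X_i=\xi_i(T_i(\tilde X)).$$
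By (11), $(X,M_i)$ has the law of $(\tilde X,M_i)$. Properties (i) and (ii) depend only on this law, and they hold for $(\tilde X,M_i)$. $\square$

### 3.2 Partial families of curves, and proof of Theorem 2

For a function $\Phi(y,\delta)$, write
$$\mathcal D_i\Phi:=\frac1{p(X_i)}\,\frac{\partial}{\partial x_i}\Big[\Phi\big(x_i-\Delta_i(x),\Delta_i(x)\big)\Big]_{x=X}.$$

**Lemma 3.2** *Let $\nu$ be a finite measure on a Polish space $\mathbb S$. Let $(\gamma_m)_{m\in\mathbb S}$ be a measurable family of nonincreasing functions on $[-b,b]$. Assume that, for some $\kappa>0$, the function*
$$G(y,\delta):=\kappa F(y+\delta)-\nu\{m:\gamma_m(\delta)\le y\}\tag{12}$$
*is nondecreasing in each variable on $\mathbb R\times[-b,b]$.*

*Then $X$ can be coupled with i.i.d. variables $M_i$ that follow $\nu/\kappa$ on $\mathbb S$ and fall outside $\mathbb S$ with the remaining probability, so that the following hold.*

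*(a) $M_i$ is independent of $X_{-i}$.*

*(b) Almost surely, if $M_i\in\mathbb S$, $\gamma_{M_i}$ is a constant $a$ and $|\Delta_i|\le b$, then $Y_i=a$.*

*(c) Suppose that $|\Delta_i|\le b$ everywhere. For every $\nu$-integrable $\psi$, extended by $0$ outside $\mathbb S$,*
$$\mathbb E[\kappa\psi(M_i)\mid X]=\mathcal D_i\Phi_\psi,\qquad\text{where }\Phi_\psi(y,\delta):=\int\psi(m)\mathbf 1_{\{\gamma_m(\delta)\le y\}}d\nu(m).$$

**Proof:** Each $G(\cdot,\delta)$ is the distribution function of a measure of mass $\kappa-\nu(\mathbb S)$. If this mass is positive, adjoin to $\mathbb S$ a copy of $(0,1)$, carrying the uniform measure of mass $1-\nu(\mathbb S)/\kappa$. For $m\in(0,1)$, let $\gamma_m(\delta)$ be the $m$-quantile of the normalized $G(\cdot,\delta)$. It is nonincreasing in $\delta$.

Extend every curve outside $[-b,b]$ with slope $-1$, starting from its values at $\pm b$. Then (1) holds, and Theorem 1 gives (a) and (b).

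For (c), condition on $X_{-i}$ and write $\delta(x):=\Delta_i(x,X_{-i})$. By Theorem 1, Lemma 3.1 and (8), for each $x$ the events $\{X_i\le x\}$ and $\{\gamma_{M_i}(\delta(x))\le x-\delta(x)\}$ coincide almost surely. By (a),
$$\Phi_\psi\big(x-\delta(x),\delta(x)\big)=\mathbb E\big[\kappa\psi(M_i)\mathbf 1_{\{X_i\le x\}}\mid X_{-i}\big]=\int_{-\infty}^x\mathbb E[\kappa\psi(M_i)\mid X_{-i},X_i=t]\,p(t)\,dt .$$
Differentiating in $x$ gives the result. $\square$

**Proof of Corollary 1 and Theorem 2:** Apply Lemma 3.2 to the constant curves $\gamma_a\equiv a$, with $\nu(da)=g_b(a)\,da$ and $\kappa=1$. Let $I_i:=\mathbf 1_{\{M_i\in\mathbb S\}}$. If $I_i=1$, set $X_i^*:=M_i$. Otherwise draw $X_i^*$ independently from the density proportional to $p-g_b$. This proves the corollary.

The expectation of the supremum in Theorem 2 is thus at most its counterpart for an i.i.d. sample, plus
$$2\,\mathbb EN_n(b)/n+2\Big(1-\int g_b\Big).$$
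Let $n\to\infty$ and then $b\to0$. $\square$

### 3.3 Bounds for bounded shifts

In this subsection we assume (P), and we assume that $|\Delta_i|\le b$ everywhere for all $i$. A Lipschitz function has derivative zero almost everywhere on each of its level sets. Hence $H_i=0$ almost surely on $\{|\Delta_i|=b\}$, and the sum defining $\mathbb B_{n,b}$ may be taken over all $i$.

Let $A:=\{v_b\le p/2\}$. Since $|p(y+\delta)-p(y)|\le v_b(y)$ for $|\delta|\le b$, we have
$$v_b(y)\le\tfrac12p(y)\le p(y+\delta)\ \text{ on }A,\qquad p(y+\delta)\le3v_b(y)\ \text{ on }A^c.\tag{13}$$

Let $q$ be the probability density proportional to $p(x)/(1+|x|)$, and let $Q$ be its distribution function. For large $x$, (P) gives $\int_x^\infty|p'|=p(x)$ and $1-Q(x)\le K\int_x^\infty|p'|$. The same holds at $-\infty$, and $p$ is bounded below on compact sets. It follows that $q\le Kp$ and that, for all $x$,
$$(1-Q(x))\int_{-\infty}^x|p'|+Q(x)\int_x^\infty|p'|\le Kp(x),\tag{14}$$
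$$(1-F(x))\int_{-\infty}^x|p'|+F(x)\int_x^\infty|p'|\le K\omega(x)p(x).\tag{15}$$

Let $W$ have the law of $p/q$ evaluated at a variable with density $q$. Then
$$\mathbb EW^{2+\epsilon/2}\le K\,\mathbb E(1+|X_1|)^{1+\epsilon/2}<\infty.$$

For a bounded function $g(z,y)$, write $g_i:=g(Z_i,\cdot)$ and $g_A(z,y):=g(z,y)\mathbf 1_A(y)$. We split $\sqrt n(\hat{\mathbb G}_n-\mathbb B_{n,b})$ into three linear processes:
$$S^0(g):=\sum_{i=1}^n\Big[(1-H_i)\,(g_i\mathbf 1_A)(Y_i)\,\frac{p(Y_i)}{p(X_i)}-\int_Ag_ip\Big],$$
$$S^1(g):=\sqrt n(\hat{\mathbb G}_n-\mathbb B_{n,b})(g_A)-S^0(g),\qquad S^2(g):=\sqrt n(\hat{\mathbb G}_n-\mathbb B_{n,b})(g-g_A).$$
Below, $\mathcal G$ is a countable, uniformly bounded class.

**Lemma 3.3 (the main term)** *One has $\mathbb E\|S^0\|_{\mathcal G}\le4R_n(\mathcal G)$.*

*Suppose moreover that a bounded $g$ vanishes for $y$ outside a Borel set $E$ on which $v_b\le\eta p$, with $\eta\le1/2$. Suppose that $|g(z,y)-g(z,y')|\le\zeta$ whenever $|y-y'|\le b$. Then*
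$$\mathbb E\big(S^0(g)-\sqrt n\,\mathbb G_n(g)\big)^2\le2n\big[\eta\,\mathbb Eg^2(Z_1,X_1)+\zeta\,\mathbb E|g(Z_1,X_1)|\big].\tag{16}$$

**Proof:** Apply Lemma 3.2 to the constant curves, with $\nu(da)=p(a)\mathbf 1_A(a)\,da$ and $\kappa=2$. This is allowed by (13). For $\psi=g_i$ we have $\Phi_\psi(y,\delta)=\int_{-\infty}^yg_i\mathbf 1_Ap$, so that
$$S^0(g)=\mathbb E\Big[\sum_i\big(2g_i(M_i)-\mathbb E\,2g_i(M_i)\big)\,\Big|\,X\Big].$$
A variable with the law of $M_i$ is obtained by randomly discarding a variable with law $P$. Jensen's inequality, symmetrization and contraction give the first claim.

For (16), use instead $\nu(da)=p(a)\mathbf 1_E(a)\,da$ and $\kappa=1+2\eta$. Put
$$U_i:=\kappa g_i(M_i)-Pg_i,\qquad V_i:=g_i(X_i)-Pg_i.$$
Then $S^0(g)=\mathbb E[\sum_iU_i\mid X]$ and $\sqrt n\,\mathbb G_n(g)=\sum_iV_i$. The $U_i$ are independent and centered, so
$$\mathbb ES^0(g)^2\le\sum_i\big(\mathbb EV_i^2+2\eta Pg_i^2\big).$$
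By Lemma 3.2(a), $\mathbb EU_iV_j=0$ for $j\ne i$. By Lemma 3.2(b), $|X_i-M_i|\le b$ when $M_i\in\mathbb S$. Hence
$$\mathbb EU_iV_i=\mathbb E[\kappa g_i(M_i)g_i(X_i)]-(Pg_i)^2\ge\mathbb EV_i^2-\zeta P|g_i|.$$
Expand the square in (16) and integrate over $\mathbf U_n$. $\square$

**Lemma 3.4 (curves with one jump)** *There is a constant $\kappa\ge1$, depending only on $p$, such that*
$$\mathbb E\|S^1\|_{\mathcal G}\le2\kappa\,\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iW_i\theta_i\,g(Z_i,X_i)\Big\|_{\mathcal G}.\tag{17}$$
*Here the summands are i.i.d., and the $W_i$ are copies of $W$ independent of everything else. Given $(Z_i,X_i)$, the variable $\theta_i$ is Bernoulli with mean $(v_b\mathbf 1_A)(X_i)/(\kappa p(X_i))$.*

**Proof:** *Step 1: $S^1$ as a sum of derivatives.* For a bounded Borel function $h$, set
$$\Psi_h(y,\delta):=\int h(a)\,p(a+\delta)\big[\mathbf 1_{\{a\le y\}}-F(y+\delta)\big]da .$$
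We claim that, almost surely,
$$\mathcal D_i\Psi_h=(1-H_i)h(Y_i)-\int h(a)p(a+\Delta_i)\,da+\frac{H_i}{p(X_i)}\int h(a)p'(a+\Delta_i)\big[\mathbf 1_{\{a\le Y_i\}}-F(X_i)\big]da.\tag{18}$$

To see this, fix $X_{-i}$. The functions $\delta(x):=\Delta_i(x,X_{-i})$ and $y(x):=x-\delta(x)$ are nondecreasing and Lipschitz. Since $p'$ is integrable, the function $\Gamma(y,\delta):=\int_{-\infty}^yh(a)p(a+\delta)\,da$ has a jointly continuous derivative in $\delta$. Moreover,
$$\Gamma(y(x'),\delta(x))-\Gamma(y(x),\delta(x))=\int_x^{x'}h(y(t))\,y'(t)\,p\big(y(t)+\delta(x)\big)\,dt .$$
So the chain rule is valid at every Lebesgue point of $(h\circ y)\,y'$ at which $\delta$ is differentiable. This gives (18).

By (2), the right side of (18) with $h=g_i$ is the $i$-th summand of $\sqrt n(\hat{\mathbb G}_n-\mathbb B_{n,b})(g)$. Take $h=g_i\mathbf 1_A$ and subtract $S^0(g)$. We obtain $S^1(g)=\sum_i\mathcal D_i\Phi_i$, where
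$$\Phi_i(y,\delta):=\int_Ag_i(a)\big[p(a+\delta)-p(a)\big]\big[\mathbf 1_{\{a\le y\}}-F(y+\delta)\big]da .$$

*Step 2: the curves.* Let $\mathbb S$ be the set of $m=(a,s,t,\sigma)\in\mathbb R\times[-b,b]\times\mathbb R\times\{-1,1\}$. Let $\nu$ have density $\frac12\mathbf 1_A(a)|p'(a+s)|q(t)$. Its mass is $\int_Av_b\le1/2$.

Consider the two lines $\ell_{1}(\delta):=a$ and $\ell_{-1}(\delta):=t-\delta$, and define $\gamma_m$ as follows.

- If $s>0$, it follows on $[-b,s)$ the line that is higher at $s$, and it follows $\ell_\sigma$ on $[s,b]$.
- If $s\le0$, it follows $\ell_\sigma$ on $[-b,s)$, and it follows on $[s,b]$ the line that is lower at $s$.

In both cases $\gamma_m$ is nonincreasing. Put
$$\psi_i(m):=2\sigma\,\mathrm{sign}\big(s\,p'(a+s)\big)\,\frac{p(t)}{q(t)}\,g_i(a).$$
The value $\gamma_m(\delta)$ depends on $\sigma$ only when $s$ lies between $0$ and $\delta$. For such $s$, the average of $2\sigma\mathbf 1_{\{\gamma_m(\delta)\le y\}}$ over $\sigma$ equals $\mathbf 1_{\{a\le y\}}-\mathbf 1_{\{t\le y+\delta\}}$. For other $s$ it is zero. Integration in $t$ then produces $\mathbf 1_{\{a\le y\}}-F(y+\delta)$, and integration in $s$ produces $p(a+\delta)-p(a)$. Thus $\Phi_{\psi_i}=\Phi_i$.

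*Step 3: monotonicity of (12).* We have $\gamma_m(\delta)\in\{a,t-\delta\}$. So, by (13), the image of $\nu$ under $m\mapsto\gamma_m(\delta)$ has a density at $y$ of at most
$$v_b(y)\mathbf 1_A(y)+\tfrac12q(y+\delta)\le Kp(y+\delta).$$

Next let $\delta<\delta'$, and suppose that $\gamma_m(\delta)>y\ge\gamma_m(\delta')$. A constant piece cannot cross the level $y$, so there are two possibilities.

- A piece of slope $-1$ crosses it. Then $y+\delta<t\le y+\delta'$.
- The jump crosses it. Then $s\in[\delta,\delta']$, and $y+s$ lies between $a+s$ and $t$.

The first set has $\nu$-measure at most $\frac12\int_\delta^{\delta'}q(y+s)\,ds$. By (14), the second has measure at most $K\int_\delta^{\delta'}p(y+s)\,ds$. Hence (12) is nondecreasing in both variables, for some $\kappa\geq1$ depending only on $p$.

*Step 4: conclusion.* Lemma 3.2(c) gives $S^1(g)=\mathbb E[\kappa\sum_i\psi_i(M_i)\mid X]$. As a process in $g$, the variable $\psi_i(M_i)$ has the law of $2\varepsilon_iW_i\theta_ig_i(X_i)$. Jensen's inequality gives (17). $\square$

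**Lemma 3.5 (the remainder)** *One has $\mathbb E\|S^2\|_{\mathcal F}\le7n\pi(b)$.*

**Proof:** By (18), the $i$-th summand of $S^2$ is bounded, uniformly on $\mathcal F$, by
$$(1-H_i)\mathbf 1_{A^c}(Y_i)+\int_{A^c}p(a+\Delta_i)\,da+\frac{H_i}{p(X_i)}\int_{A^c}|p'(a+\Delta_i)|\,da .$$
Integrate in $X_i$, with $X_{-i}$ fixed. By (13), the first term contributes at most
$$\int y'(x)\,(3v_b\mathbf 1_{A^c})(y(x))\,dx\le3\pi(b).$$
The second term is at most $3\pi(b)$, also by (13). The third contributes
$$\int\delta'(x)\int_{A^c}|p'(a+\delta(x))|\,da\,dx\le\int_{A^c}v_b=\pi(b).\qquad\square$$

### 3.4 Proof of Theorem 3

Bound (4) follows from (2) and (15).

For (3), replace each $\Delta_i$ by its projection on $[-b,b]$. This preserves (MF). It turns $H_i$ into $H_i\mathbf 1_{\{|\Delta_i|<b\}}$ almost surely, so $\mathbb B_{n,b}$ is unchanged. It changes $\hat{\mathbb G}_n$ by at most $4N_n(b)/\sqrt n$ in norm. We may therefore use Section 3.3.

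Lemmas 3.3 and 3.5 bound $S^0$ and $S^2$. For $S^1$ we use the multiplier inequality [20, Lemma 2.9.1]. For i.i.d. processes $V_i$ independent of the $(\varepsilon_i,W_i)$, it reads
$$\mathbb E\Big\|\sum_{i\le n}\varepsilon_iW_iV_i\Big\|\le\sqrt n\int_0^\infty\!\sqrt{\mathbb P(W>t)}\,dt\ \cdot\ \max_{m\le n}\frac1{\sqrt m}\mathbb E\Big\|\sum_{i\le m}\varepsilon_iV_i\Big\| .$$
The integral is finite because $\mathbb EW^{2+\epsilon/2}<\infty$. Hence, by Lemma 3.4,
$$\frac{\mathbb E\|S^1\|_{\mathcal F}}{\sqrt n}\le K\max_{m\le n}\frac1{\sqrt m}\,\mathbb E\Big\|\sum_{i\le m}\varepsilon_i\theta_if(Z_i,X_i)\Big\|_{\mathcal F}.\tag{19}$$
The contraction principle removes the $\theta_i$, and (3) follows. $\square$

### 3.5 Proof of Theorem 4

Truncate the shifts at $b=b_n$ as in Section 3.4. By (5) and Lemma 3.5, assertion (6) follows if $\|S^1\|_{\mathcal F}$ and $\|S^0-\sqrt n\,\mathbb G_n\|_{\mathcal F}$ have expectations $o(\sqrt n)$.

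Let $\mathcal F_r$ be the class of differences of elements of $\mathcal F$ whose $L^2(\Pi\otimes P)$ norm is less than $r$. Since $\mathcal F$ is bounded and Donsker, it has a finite $r$-net $\mathcal N_r\subset\mathcal F$ for each $r>0$, and
$$\lim_{r\to0}\limsup_{m\to\infty}R_m(\mathcal F_r)/\sqrt m=0,\tag{20}$$
see [20, Lemma 2.3.6 and Corollary 2.3.12].

**Step 1: the term $S^1$.** We have $e_n:=\mathbb E\theta_1\le2b_n\int|p'|\to0$. Fix an integer $m_0$. In (19), the terms with $m\le m_0$ are at most $\sqrt{m_0}\,e_n$. The other terms are at most
$$\sup_{m>m_0}R_m(\mathcal F_r)/\sqrt m+\#\mathcal N_r\,\sqrt{e_n}.$$
Let $n\to\infty$, then $m_0\to\infty$, then $r\to0$. By (20), $\mathbb E\|S^1\|_{\mathcal F}=o(\sqrt n)$.

**Step 2: the term $S^0$.** Put $L_n:=S^0/\sqrt n-\mathbb G_n$. Lemma 3.3 and symmetrization conditionally on the $Z_i$ give
$$\mathbb E\|L_n\|_{\mathcal G}\le6R_n(\mathcal G)/\sqrt n.\tag{21}$$
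In particular $\mathbb E|L_n(g)|\le6\|g\|_{L^2(\Pi\otimes P)}$ for every bounded $g$.

Let $g$ be a finite sum of products $a(z)\varphi(y)$, with $a$ bounded and $\varphi$ continuous with compact support. Since $v_b/p\to0$ uniformly on compact sets as $b\to0$, (16) shows that $\mathbb E|L_n(g)|\to0$. Such functions are dense in $L^2(\Pi\otimes P)$, so $\mathbb E|L_n(f)|\to0$ for each $f\in\mathcal F$. By (21),
$$\mathbb E\|L_n\|_{\mathcal F}\le\sum_{f\in\mathcal N_r}\mathbb E|L_n(f)|+6R_n(\mathcal F_r)/\sqrt n .$$
Together with (20), this proves (6).

**Step 3: weak convergence.** If $D_n=o_{\mathbb P}(\sqrt n)$, then $\mathbb B_{n,b_n}$ is negligible by (4). The finite dimensional laws of $\mathbb G_n$ converge by the central limit theorem. Its asymptotic tightness follows from (20) and the bound $\mathbb E\|\mathbb G_n\|_{\mathcal F_r}\le2R_n(\mathcal F_r)/\sqrt n$. $\square$

## 4 Proofs related to Section 2

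### 4.1 Proof of Proposition 2.1

Take $x\ne x'$, and let $d\Delta$ and $dY$ be the corresponding increments of the shift and of the residuals. Suppose that (MF) fails for this pair. Then $d\Delta_i\,dY_i<0$ whenever $x_i\ne x_i'$, and $dY_i=-d\Delta_i$ for the other indices. In particular $\langle d\Delta,dY\rangle<0$. For a linear smoother this is impossible, because $S(I-S)$ is positive semidefinite.

Consider now the M-estimator with losses $\rho_i(t)+\eta t^2$, where $\eta>0$. Its minimizer is unique and continuous in $w$. By the first order condition, some subgradient $\beta$ of $J$ at the minimizer has each coordinate $\beta_i$ equal to a subgradient of the $i$-th loss at $Y_i$. Monotonicity of $\partial J$ gives
$$\sum_id\beta_i\,d\Delta_i\ge0.$$
By strict convexity, $d\beta_i$ has the strict sign of $dY_i$ when $dY_i\ne0$. So all the terms of this sum are nonpositive and at least one is negative. This is a contradiction, and (MF) holds for $\eta>0$.

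The minimizer for $\eta>0$ is no farther from $w$ than $\hat\mu(w)$ is. Its limit points as $\eta\to0$ minimize the original criterion. It therefore converges to $\hat\mu(w)$. Both (MF) and Borel measurability pass to pointwise limits. $\square$

### 4.2 Proof of Proposition 2.2

Since $N_n(b)\le|\Delta|^2/b^2$, Remark 1 shows that (5) holds in both cases. Theorem 4 gives $\|\hat{\mathbb G}_n-\mathbb G_n\|_{\mathcal F}=o_{\mathbb P}(1)$.

Since $p'$ has bounded variation, $\int|p(\cdot+\delta)-p-\delta p'|\le K\delta^2$. Hence, uniformly in $f$,
$$\sum_i\Big[\int f(y)p(y+\Delta_i)\,dy-Pf\Big]=\Big(\sum_i\Delta_i\Big)\int fp'+O(|\Delta|^2).$$
Finally $\sum_i\Delta_i=\sum_iX_i$, because the residuals sum to zero. $\square$

### 4.3 Proof of Proposition 2.3

For $f=f_c$, formula (2) becomes
$$B(x,\delta)=\frac{p(c+\delta)}{p(x)}\big[F(x)-\mathbf 1_{\{x>c+\delta\}}\big],$$
and $\mathbb EB(X_1,0)=(c-\mathbb EX_1)p(c)$. By (6), it suffices to evaluate $\sum_{i:|\Delta_i|<b_n}H_iB(X_i,\Delta_i)$. Recall that $|B|\le K\omega$ and that $\omega$ is $P$-integrable.

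By dominated convergence, $\mathbb E\sup_{|\delta|\le b_n}|B(X_1,\delta)-B(X_1,0)|\to0$. So replacing $\Delta_i$ by $0$ inside $B$ costs $o_{\mathbb P}(\mathrm{df}_n)$.

For any $L>0$, adding the indices with $|\Delta_i|\ge b_n$ costs at most
$$KL\,N_n(b_n)+K\sum_iH_i\,(\omega\mathbf 1_{\{\omega>L\}})(X_i).$$
Taking $L$ large shows that this cost is $o_{\mathbb P}(\sqrt n+\mathrm{df}_n)$.

Finally, the same truncation and Chebyshev's inequality, with $\sum_iH_i^2\le\mathrm{df}_n$, give
$$\sum_iH_iB(X_i,0)=\mathrm{df}_n\,\mathbb EB(X_1,0)+o_{\mathbb P}(\sqrt n+\mathrm{df}_n).$$
This proves the expansion.

Taking $c\ne\mathbb EX_1$ shows that $\mathrm{df}_n=o(\sqrt n)$ is necessary. It is sufficient by Theorem 4, since $\mathbb ED_n=\mathrm{df}_n\,\mathbb E\omega(X_1)$. $\square$

### 4.4 Proof of Proposition 2.4

Write $u=u_n$ and $k=k_n$. Choose $b=b_n=o(u)$ such that $N_n(b_n)=0$ with probability tending to one, and truncate the shifts at $b$.

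On $(u/2,\infty)$ we have $|p'/p|\le K/u$ for large $n$. Hence $v_b\le\eta_np$ on $(u,\infty)$, for some $\eta_n\to0$. In particular $S^2(f_n)=0$ for large $n$. Also, $p$ is regularly varying. By Scheffé's lemma, the law of $X_1/u$ given $X_1>u$ converges in total variation to the Pareto law $P_\alpha$. We show that the three remaining terms are $o_{\mathbb P}(\sqrt k)$, uniformly in $f$.

*The leverage term.* For $|\delta|\le b$, formula (2) bounds $|B_{f_n}|$ by
$$\omega_n(x):=\mathbf 1_{\{x>u-b\}}+\frac1{p(x)}\int_{u-b}^\infty|p'(t)|\,\big|\mathbf 1_{\{t\le x\}}-F(x)\big|\,dt .$$
Since $t|p'(t)|\le Kp(t)$ for large $t$,
$$\mathbb E\omega_n(X_1)=1-F(u-b)+\int_{u-b}^\infty|p'(t)|\,\mathbb E|X_1-t|\,dt=O(k/n).$$
Therefore $\sqrt n\sup_f|\mathbb B_{n,b}(f_n)|\le\sum_ih_i\omega_n(X_i)=o_{\mathbb P}(\sqrt k)$.

*The term $S^1$.* The functions $\varepsilon W\theta f_n$ in (17) are centered and have envelope $W\theta\mathbf 1_{\{x>u\}}$. Their uniform covering numbers relative to this envelope are at most those of $\mathcal F$. The uniform entropy bound [20, Theorem 2.14.1] gives
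$$\mathbb E\sup_f|S^1(f_n)|=O\Big(\sqrt{n\,\mathbb E[W_1^2\theta_1\mathbf 1_{\{X_1>u\}}]}\Big)=O\big(\sqrt{k\eta_n}\big).$$

*The term $S^0-\sqrt n\,\mathbb G_n$.* Define $\mathcal F_r$ with the $L^2(P_\alpha)$ norm, and let $\mathcal F_{r,n}:=\{g(\cdot/u):g\in\mathcal F_r\}$. Let $\mathcal J$ be the uniform entropy integral of the class of differences of elements of $\mathcal F$.

Condition on the number $m$ of $X_i$ exceeding $u$. For large $n$, the local maximal inequality [22, Theorem 2.1] bounds the expected Rademacher supremum over $\mathcal F_{r,n}$ by a constant times $\sqrt m\,\mathcal J(2r)+\mathcal J(2r)^2/r^2$. Since $\mathbb Em=k$,
$$\lim_{r\to0}\limsup_{n\to\infty}R_n(\mathcal F_{r,n})/\sqrt k=0.\tag{22}$$

If $g$ is continuous with compact support in $(1,\infty)$, then (16) applies to $g(\cdot/u)$ with $\eta=\eta_n$ and $\zeta\to0$. Its right side is $o(k)$. For any bounded $g$ vanishing on $(-\infty,1]$, we also have $(n/k)\,\mathbb Eg^2(X_1/u)\to P_\alpha g^2$. By (21) and density in $L^2(P_\alpha)$, it follows that
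$$\mathbb E|(S^0-\sqrt n\,\mathbb G_n)(f_n)|=o(\sqrt k)\qquad\text{for each }f\in\mathcal F.$$
A finite $r$-net, together with (21) and (22), makes this uniform in $f$. This proves the first claim.

The process $f\mapsto\sqrt{n/k}\,\mathbb G_n(f_n)$ is asymptotically tight by (22). Its summands are bounded by $2/\sqrt k$, and its covariances converge to $P_\alpha(fg)$. Lindeberg's theorem gives the second claim. $\square$
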